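# Nested Hubs and the Limits of Protection Metrics in Security Games on $k$-Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Botteghi, Centonze, Pastorello and Tantari approximate the optimal defense in a Stackelberg contagion game by a formula built from network protection metrics. On a fixed network, the formula becomes exact as the defender's cost parameter $\alpha$ grows. We determine how large $\alpha$ must be on $k$-connected networks with $n$ nodes, assuming quadratic costs, normalized nonnegative value profiles and an attacker cost parameter $\theta\ge1$. For every fixed $k\ge3$, the worst-case threshold for small relative error is
$$\alpha\asymp n^{1/(2^{k-1}-2)}.$$
Below this scale, we construct networks on which the formula obtains only an $O_k(n^{-1/2})$ fraction of the attainable reduction in loss. Adding all protection metrics of order less than $k$ does not remove the obstruction. The matching upper bound follows from a tight inequality for independent node removals in $k$-connected graphs. We also determine the order of the formula's worst-case regret below the threshold, and show that connectivity $(1+o(1))\log_2\log_2 n$ is necessary and sufficient for a polylogarithmic threshold.

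## 1 Introduction

A security investment protects the node that receives it, and it may also block an infection on its way to other nodes. The second benefit is hard to evaluate, because it depends on which groups of nodes are immune at the same time.

Botteghi et al. [4] show that groups of one and two nodes suffice when defense is expensive. Their Theorem 2 expresses the equilibrium investment through 1-point and 2-point protection metrics, with error $o(\alpha^{-2})$ on a fixed network. They also suggest extending the metrics to larger groups. The theorem does not say how large $\alpha$ must be on a large network, or whether the extension would widen its range.

Networks with built-in redundancy are a natural test. In a $k$-connected network, no group of fewer than $k$ nodes disconnects the rest. Each individual blocking event therefore has probability $O(\alpha^{-k})$ under the recommended investment. One might expect that, for a large enough constant $k$, the formula is accurate once $\alpha$ exceeds a constant.

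We show that this is false for every $k$, and we find the exact rate at which redundancy helps.

| Connectivity | $3$ | $4$ | $5$ | $6$ | $k$ |
|---|---|---|---|---|---|
| Worst-case threshold for $\alpha$ | $n^{1/2}$ | $n^{1/6}$ | $n^{1/14}$ | $n^{1/30}$ | $n^{1/(2^{k-1}-2)}$ |

The economic mechanism is diversification. Under quadratic costs, it is cheap to make *some* node of a long path immune, since the effort can be spread along the path. A hub that bypasses the path removes this opportunity. A long sequence of hubs restores it, because the defender can now spread effort across the hubs. The argument can be repeated, provided each level offers the square of the number of choices at the level above. Our upper bound shows that no other architecture does better by more than a factor depending on $k$.

Section 2 recalls the game and the formula. Section 3.1 states the separation inequality and derives the range in which the formula is accurate. Section 3.2 gives the construction. Section 3.3 determines the threshold and the regret. The separation inequality is proved in Appendix A.

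### 1.1 Background and related literature

The contagion mechanism comes from Aspnes et al. [2] and Acemoglu et al. [1]. The latter characterize investments under large costs through centrality measures based on separating nodes and pairs. Botteghi et al. [4] extend this to heterogeneous valuations in a Stackelberg game. These two expansions are the closest earlier results. Both keep the network fixed, whereas our bounds are uniform over networks and sharp in $n$.

A second related literature studies connectivity under random deletions. Karger [9] treats edge sampling. Censor-Hillel et al. [5] show that keeping each node of a $k$-connected graph with probability $p$ preserves connectivity with high probability when $kp^2$ is a large multiple of $\log n$. Christoph et al. [6] recently gave a simpler proof and extensions. These node-sampling results need at least logarithmic connectivity. Here $k$ may be constant, and the removal probabilities $q_i$ are chosen strategically at quadratic cost. In this setting, a direct use of Menger's theorem bounds the probability of separating two given nodes by $n\sum_i q_i^2$. We replace $n$ by its optimal power. To our knowledge, this inequality and the matching construction are new.

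The proof borrows four standard tools: sparse connectivity certificates [10], ball growing [3], the random sampling of fault sets used for fault-tolerant spanners [7], and local modification of percolation configurations around pivotal nodes [8].

## 2 Model

### 2.1 Contagion on Networks

Let $G$ be an undirected network with $n$ nodes. It is *$k$-connected* if $n>k$ and it stays connected after the deletion of any set of fewer than $k$ nodes. Throughout, $k\ge3$.

Node $i$ is immune with probability $q_i$, independently of the others. An attack seeded at $x$ infects $y$, written $x\sim y$, if they are joined by a path with no immune node, endpoints included. In particular, $\mathbb P(x\sim x)=1-q_x$.

**Definition 1 (Separation probability).** For $x\ne y$, let $\pi_{xy}(q)$ be the probability that every path from $x$ to $y$ has an immune interior node. Put $\pi(q)=\max_{x\ne y}\pi_{xy}(q)$.

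Thus $\mathbb P(x\sim y)=(1-q_x)(1-q_y)(1-\pi_{xy}(q))$ for $x\neq y$.

### 2.2 Security Game Framework

The defender chooses $q\in[0,1]^n$, and the attacker chooses a distribution $\phi$ for the seed. Their value profiles $z$ and $\eta$ are probability vectors. For a profile $v$, put $w^v_x(q)=\sum_y v_y\,\mathbb P(x\sim y)$. The attacker's utility and the defender's loss are
$$\mathcal U_a=\langle\phi,w^\eta(q)\rangle-\frac\theta2\|\phi\|^2,\qquad \mathcal L_d=\langle\phi,w^z(q)\rangle+\frac\alpha2\|q\|^2,$$
where $\|\cdot\|$ is the Euclidean norm. We assume $\theta\ge1$ throughout.

### 2.3 Stackelberg Equilibrium and Protection Metrics

The defender moves first. By strict concavity, the attacker has a unique best response $\phi^*(q)$, which is continuous in $q$. Investing nothing gives loss $1$, so we define the *gain* by
$$\Gamma(q)=1-\mathcal L_d(q;\phi^*(q)),\qquad \Gamma^*=\max_q\Gamma(q).$$
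The strong Stackelberg equilibrium investments are the maximizers $q^*$. Our statements hold for every maximizer.

A *protection metric of order $j$* is any quantity determined by which pairs of nodes are connected after each deletion of at most $j$ nodes. Two such metrics appear in [4]. The indicator $a^i_{xy}$ records that deleting $i$ destroys the connection between $x$ and $y$, including the case $i\in\{x,y\}$. The indicator $b^{ij}_{xy}$ records that deleting $i$ and $j$ does so, while neither suffices alone. Write $a^i_x(v)=\sum_y a^i_{xy}v_y$, and let $\bar a^i(v)$ be its average over $x$. The formula of [4, Theorem 2] is
$$\hat q=(\alpha I-M)^{-1}s,$$
where
$$s_i=\bar a^i(z),\qquad M_{ij}=\frac{1-\delta_{ij}}n\sum_{x,y}\bigl(b^{ij}_{xy}-a^i_{xy}a^j_{xy}\bigr)z_y-\frac{c_{ij}+c_{ji}}\theta,$$
$$c_{ij}=\sum_x\bigl(a^i_x(\eta)\,a^j_x(z)-\bar a^i(\eta)\,\bar a^j(z)\bigr).$$

On a $k$-connected network, all metrics of order less than $k$ coincide with those of the complete network. Hence $b^{ij}_{xy}=0$ and $a^i_x(v)=v_i+\delta_{ix}(1-v_i)$. This gives
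$$s_i=z_i+\frac{1-z_i}{n},\qquad c_{ij}=(1-\eta_i)(1-z_j)\Bigl(\delta_{ij}-\frac1n\Bigr),$$
and the first term of $M_{ij}$ equals $-(1-\delta_{ij})(z_i+z_j)/n$.

Since $1/n\le s_i\le1$ and $\sum_i s_i\le2$, we have $\|s\|^2\le2$ and
$$\sum_j|M_{ij}|s_j\le\frac3n+2\Bigl(s_i+\frac2n\Bigr)\le9s_i.$$
Put $q^0=s/\alpha$. For $\alpha\ge36$, the Neumann series yields
$$|\hat q_i-q^0_i|\le\frac{12}{\alpha}\,q^0_i\le\frac13\,q^0_i. \tag{1}$$
In particular, $\hat q$ is a feasible strategy.

## 3 Results

We use the notation
$$\sigma_k=\frac1{2^{k-1}-2},\qquad \gamma_k=\frac1{2^{k-1}},\qquad \Psi_k(n,t)=\min\bigl\{n^{\sigma_k}t,\ n^{\gamma_k}t^{1-\gamma_k}\bigr\}.$$

### 3.1 Separation Probability and the Range of Validity

The following inequality limits how much blocking a given expenditure can buy.

**Theorem 1 (Separation inequality).** There is an absolute constant $C_0\ge1$ such that, with $K_k=C_0k^{25}4^k$, every $k$-connected network on $n$ nodes with $k\ge3$ satisfies
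$$\pi(q)\le K_k\,\Psi_k(n,\|q\|^2)\qquad\text{for all }q\in[0,1]^n.$$

The proof is in Appendix A. To apply it, we show that the separation probability controls the entire influence of the topology on the game, including its influence on the attacker.

**Lemma 1.** On a $k$-connected network, for all $q$,
$$\Bigl|\Gamma(q)-\langle s,q\rangle+\frac\alpha2\|q\|^2\Bigr|\le2\|q\|^2+3\pi(q).$$

*Proof.* Write $\pi=\pi(q)$. For any profile $v$,
$$w^v_x=1-\langle v,q\rangle-q_x\sum_{y\ne x}v_y(1-q_y)-e^v_x,\qquad 0\le e^v_x\le\pi. \tag{2}$$
Let $\psi=\phi^*(q)-\mathbf 1/n$ and $B=\|q\|\|\psi\|+\pi$. Since $\psi$ is a difference of probability vectors, (2) gives $|\langle w^v,\psi\rangle|\le B$.

The attacker's optimality condition is $\langle w^\eta-\theta\phi^*,\psi\rangle\ge0$, so $\theta\|\psi\|^2\le B$. As $\theta\ge1$,
$$B\le\|q\|\sqrt B+\pi\le\tfrac12\|q\|^2+\tfrac12B+\pi.$$
Thus $|\langle w^z,\psi\rangle|\le\|q\|^2+2\pi$.

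Averaging (2) over $x$ gives
$$\langle w^z,\mathbf 1/n\rangle=1-\langle s,q\rangle+\frac1n\sum_{x\ne y}q_xz_yq_y-\frac1n\sum_xe^z_x.$$
The last two terms have absolute values at most $\|q\|^2$ and $\pi$, respectively. Adding the estimates proves the lemma. ∎

Put $\Lambda=5K_kn^{\sigma_k}$. Combining Theorem 1 with Lemma 1 and completing the square gives
$$\Bigl|\Gamma(q)-\frac\alpha2\|q^0\|^2+\frac\alpha2\|q-q^0\|^2\Bigr|\le\Lambda\|q\|^2. \tag{3}$$

**Theorem 2 (Accuracy above the threshold).** Let $G$ be $k$-connected with $k\ge3$, let $z,\eta$ be probability vectors, and let $\theta\ge1$. If $\alpha\ge4\Lambda$, then every equilibrium satisfies
$$\|q^*-\hat q\|\le10\sqrt{\Lambda/\alpha}\;\|\hat q\|,\qquad \Gamma(\hat q)\ge(1-36\Lambda/\alpha)\,\Gamma^*.$$

*Proof.* From $\Gamma(q^*)\ge0$ we obtain $(\alpha/2-\Lambda)\|q^*\|\le\|s\|$, so $\|q^*\|\le4\|q^0\|$. Since $\Gamma(q^*)\ge\Gamma(q^0)$, (3) gives
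$$\frac\alpha2\|q^*-q^0\|^2\le17\Lambda\|q^0\|^2.$$
Together with (1), this proves the first claim. For the second, (1) and (3) give
$$\Gamma^*\le(\alpha/2+16\Lambda)\|q^0\|^2,\qquad \Gamma(\hat q)\ge(\alpha/2-2\Lambda)\|q^0\|^2. \qquad ∎$$

### 3.2 Nested Hubs and the Failure of Protection Metrics

Fix integers $\lambda\ge k$, $1\le m\le\lambda$ and $n\ge9m\lambda^{2^{k-1}-2}$. Put $m_j=\lambda^{2^{j-1}}$ for $2\le j\le k-1$.

**Definition 2 (Nested-hub network).** The network has four kinds of nodes.

- *Hubs.* These are indexed by a rooted forest with levels $1,\dots,k-2$. There are $m$ roots, and each hub of level $j-1$ has $m_j$ children for $2\le j\le k-2$. Level $j$ therefore has $m\lambda^{2^j-2}$ hubs. Number the leaves $1,\dots,N$ so that the leaves below each hub are consecutive.
- *Junctions.* These are disjoint $k$-cliques $J_0,\dots,J_N$.
- *Path nodes.* For each leaf $i$ there are two disjoint paths with $m_{k-1}$ nodes each. The first node of each path is adjacent to all of $J_{i-1}$, and the last to all of $J_i$. Each of the $k-2$ hubs on the branch from the root to leaf $i$ is adjacent to all nodes of both paths and to all of $J_{i-1}\cup J_i$.
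- *End nodes.* The remaining nodes are split as evenly as possible into two groups. One is joined completely to $J_0$, and the other to $J_N$.

There are $2Nm_{k-1}$ path nodes, and at most $(2k+2)N\le Nm_{k-1}$ hubs and junction nodes. Since $Nm_{k-1}=m\lambda^{2^{k-1}-2}$, together they number at most $n/3$. Each group of end nodes, together with its junction, thus contains at least $n/3$ nodes. We call these two sets the *ends* of the network.

**Lemma 2.** The nested-hub network is $k$-connected. It admits a strategy $q$, vanishing on the ends, with $\|q\|^2=(4k-3)m/\lambda^2$, under which the immune nodes separate the two ends with probability at least $3m/(8\lambda)$.

*Proof.* Delete at most $k-1$ nodes. Every junction retains a node. Consecutive junctions have $k$ disjoint connections, namely two paths and $k-2$ hubs, and one of them survives. Hence all surviving junction nodes lie in one component, which also contains all surviving hubs and end nodes. A surviving path node is adjacent to a surviving hub unless its $k-2$ hubs were all deleted. In that case at most one further node was deleted, and it reaches a junction along its path. This proves $k$-connectivity.

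Invest $1/\lambda$ in each root, $2/m_j$ in each hub of level $j\ge2$, and $2/m_{k-1}$ in each path node. The roots contribute $m/\lambda^2$ to $\|q\|^2$. Each of the other $k-3$ levels contributes $4m/\lambda^2$, and the paths contribute $8m/\lambda^2$.

Call a leaf *ready* if both of its paths contain an immune node. Call any other hub *ready* if it has a child that is immune and ready. The readiness of a hub is independent of its own immunity.

A leaf is ready with probability at least $(1-e^{-2})^2>1/2$. Inductively, a hub with $m_j$ children is ready with probability at least $1-(1-1/m_j)^{m_j}>1/2$. Some root is therefore immune and ready with probability at least
$$1-e^{-m/(2\lambda)}\ge\frac{3m}{8\lambda}.$$

In that event there is a leaf $i$ whose branch is entirely immune and whose two paths are both blocked. Every other hub serves only leaves before $i$ or only leaves after $i$. The ends are therefore separated. ∎

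For fixed $k$ and $n=9m\lambda^{2^{k-1}-2}$, Lemma 2 attains the bound $n^{\gamma_k}\|q\|^{2-2\gamma_k}$ up to a constant factor for every $1\le m\le\lambda$. It attains the bound $n^{\sigma_k}\|q\|^2$ at $m=1$. Neither power of $n$ in Theorem 1 can be lowered.

**Theorem 3 (Failure below the threshold).** Let $k\ge3$ and $36\le\alpha\le n^{\sigma_k}/(100k)$. There is a $k$-connected network on $n$ nodes such that the following hold for $z=\mathbf 1/n$, every profile $\eta$ and every $\theta\ge1$.

(a) The equilibrium gain satisfies
$$\Gamma^*\ge\frac1{16}\min\Bigl\{1,\ \frac{n}{(100k\alpha)^{2^{k-1}-1}}\Bigr\}.$$

(b) Let $q$ be either $\hat q$ or any strategy with nonnegative gain on the complete network with the same parameters. Then, on the constructed network,
$$\Gamma(q)\le\xi\,\Gamma^*,\qquad \|q\|^2\le\xi\,\|q^*\|^2,\qquad\text{where }\xi=\frac{10^5kK_k}{\sqrt n}.$$

*Proof.* Use Definition 2 with
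$$\lambda=\lceil32k\alpha\rceil,\qquad m=\min\Bigl\{\lambda,\ \Bigl\lfloor \frac{n}{9\lambda^{2^{k-1}-2}}\Bigr\rfloor\Bigr\}.$$
We have $m\ge1$ because $3\lambda\le100k\alpha\le n^{\sigma_k}$.

(a) When the ends are separated, every seed fails to reach at least $n/3$ nodes. Whatever the attacker does, the strategy of Lemma 2 therefore has gain at least
$$\frac{m}{8\lambda}-\frac{2k\alpha m}{\lambda^2}\ge\frac{m}{16\lambda}\ge\frac1{16}\min\Bigl\{1,\ \frac{n}{18\lambda^{2^{k-1}-1}}\Bigr\}.$$
Since $18\le3^{2^{k-1}-1}$, this proves (a). The upper bound on $\alpha$ then gives
$$\Gamma^*\ge\frac1{1600k\alpha}. \tag{4}$$

(b) For uniform $z$ we have $\|s\|\le2/\sqrt n$. On the complete network $\pi=0$, so by Lemma 1 a nonnegative gain forces $(\alpha/2-2)\|q\|\le\|s\|$. By this and (1), every strategy in (b) satisfies $\|q\|^2\le64/(\alpha^2n)$.

On the constructed network, (3) and $\sigma_k\le1/2$ give, for every strategy $q'$,
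$$\Gamma(q')\le\frac2{\alpha n}+5K_k\sqrt n\,\|q'\|^2. \tag{5}$$
Taking $q'=q$ yields $\Gamma(q)\le10K_k/(\alpha\sqrt n)$. With (4), this is the first claim.

Now take $q'=q^*$. Since $n\ge(3600k)^2$, (4) and (5) yield
$$\|q^*\|^2\ge\frac1{16000\,kK_k\,\alpha\sqrt n},$$
which gives the second claim. ∎

Part (b) also limits the extension suggested in [4]. A rule that sees only the game parameters and the protection metrics of order less than $k$ must recommend the same investment on the nested-hub network and on the complete network. Either it does worse than investing nothing on the latter, or it obtains an $O_k(n^{-1/2})$ fraction of the attainable gain on the former. This happens even when both players value all nodes equally.

### 3.3 The Threshold and the Cost of Misallocation

Let $\alpha^*(n,k)$ be the infimum of those $\alpha_0\ge36$ for which
$$\|q^*-\hat q\|\le\tfrac12\|\hat q\|$$
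holds for every $\alpha\ge\alpha_0$, every $k$-connected network on $n$ nodes, all profiles, every $\theta\ge1$ and every equilibrium.

**Corollary 1 (Exact threshold).** For every fixed $k\ge3$, as $n\to\infty$,
$$\alpha^*(n,k)=\Theta_k\bigl(n^{1/(2^{k-1}-2)}\bigr).$$
If $k\ge\log_2\log_2n+2$, then $\alpha^*(n,k)\le(\log n)^{2+o(1)}$. If $3\le k\le(1-c)\log_2\log_2n$ for a fixed $c>0$, then $\alpha^*(n,k)$ grows faster than every power of $\log n$.

*Proof.* Theorem 2 gives $\alpha^*\le2000K_kn^{\sigma_k}$. Theorem 3 gives $\alpha^*\ge n^{\sigma_k}/(100k)$ whenever $\xi\le1/4$. For large $n$, this condition holds for all $k\le\log_2\log_2n$. The first claim follows.

At $k_0=\lceil\log_2\log_2n\rceil+2$ we have $n^{\sigma_{k_0}}\le2$ and $K_{k_0}=(\log n)^{2+o(1)}$. Since $\alpha^*$ is nonincreasing in $k$, the second claim follows. In the last case, $n^{\sigma_k}\ge2^{(\log_2n)^c}$. ∎

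**Corollary 2 (Exact regret).** Fix $k\ge3$, let $n$ be sufficiently large, and let $36\le\alpha\le n^{\sigma_k}/(100k)$. The supremum of the regret $\Gamma^*-\Gamma(\hat q)$ over $k$-connected networks on $n$ nodes, profiles and $\theta\ge1$ is
$$\Theta_k\Bigl(\min\Bigl\{1,\ \frac n{\alpha^{2^{k-1}-1}}\Bigr\}\Bigr).$$

*Proof.* The lower bound follows from Theorem 3. For the upper bound, put $t=\|q\|^2$. Lemma 1 and Theorem 1 give
$$\Gamma(q)\le\Bigl(\sqrt{2t}-\frac{\alpha t}4\Bigr)+\Bigl(3K_kn^{\gamma_k}t^{1-\gamma_k}-\frac{\alpha t}8\Bigr).$$
The first bracket is at most $2/\alpha$. The second is positive only if $t<n(24K_k/\alpha)^{1/\gamma_k}$, so it is at most $3K_kn(24K_k/\alpha)^{2^{k-1}-1}$.

Moreover, $\Gamma^*\le1$, and $-\Gamma(\hat q)\le\frac\alpha2\|\hat q\|^2\le2/\alpha$. In the stated range $1/\alpha\le n/\alpha^{2^{k-1}-1}$, which completes the proof. ∎

There are thus two scales. In the worst case, the formula misses a constant share of the total asset value for $\alpha$ up to order $n^{1/(2^{k-1}-1)}$. It misses almost all of the attainable gain up to order $n^{1/(2^{k-1}-2)}$. For 3-connected networks these scales are $n^{1/3}$ and $n^{1/2}$.

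## Conclusions and Policy Implications

For each fixed connectivity $k\ge3$, we determined up to a constant factor the worst-case range of costs in which the protection-metric formula has small relative error. Each additional unit of connectivity roughly halves the exponent of the threshold, but no constant connectivity makes the threshold independent of network size.

For risk management, this means that an audit finding no small set of critical nodes does not justify protecting each asset in isolation. Small investments spread across several tiers of gateways can block contagion at low cost, even though no small group of gateways matters on its own.

The results have limits. The constant $K_k$ is large and has not been optimized, so the conclusions are asymptotic. The exponents are specific to quadratic costs. Theorem 2 bounds the relative error, but it does not assert that the equilibrium is unique or that the correction $M$ improves on $s/\alpha$ throughout its range.

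## Appendix A: Proof of Theorem 1

Fix distinct nodes $x,y$, and set $q_x=q_y=0$, which does not change $\pi_{xy}$. Let $D$ be the random set of immune nodes, and write $\mathbb P(F)$ for the probability that $D=F$. A set of nodes avoiding $x,y$ *separates* if it meets every $x$–$y$ path.

The proof repeatedly removes half of the nodes. Lemma 3 bounds the probability that several nearby immune nodes are all indispensable for separation. Lemma 4 finds many nodes with short detours. Lemma 5 combines the two to show that the immunity of those nodes rarely matters.

### A.1 Critical sets

Fix a linear order on the nodes. If $D$ separates, let $D^\circ$ be its shortest initial segment that separates. A set $T\subseteq D^\circ$ is *$\ell$-critical in $D$* if:

1. for every $h\in T$, the set $D^\circ\setminus\{h\}$ does not separate;
2. some node outside $D$ is joined to each $h\in T$ by a path of length at most $\ell$ whose only node in $D$ is $h$.

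Subsets of $\ell$-critical sets are $\ell$-critical.

**Lemma 3.** Let $G$ be connected. Suppose that $q_v\le1/2$ for all $v$ and $\|q\|^2\le t$, where $t>0$. Put $L=4\ell+1$.

(a) For $d\ge2$, the probability that $D$ separates and has an $\ell$-critical set of size $d$ is at most $4L\,\Psi_{d+1}(n,t)$.

(b) The probability that $D$ separates and has an $\ell$-critical pair of nodes, both of degree at most $\Delta$, is at most $2\Delta Lt$.

*Proof.* For a set $F$, let $\mathcal F_j(F)$ be the family of $j$-sets $T$ that are disjoint from $F$ and $\ell$-critical in $F\cup T$.

**Step 1: these families are sparse.** Fix $F$. For each nonseparating set $B$, let $F_B$ be the longest initial segment of $F$ such that $F_B\cup B$ does not separate. Fix a shortest $x$–$y$ path $Q_B$ in $G-F_B-B$. These paths have two properties.

(i) *If $T\in\mathcal F_j(F)$ and $B\subsetneq T$, then $Q_B$ is defined and meets $T\setminus B$.* Indeed, $(F\cup T)^\circ=F'\cup T$ for an initial segment $F'$ of $F$. By criticality, $F'\cup B$ does not separate, so $F'\subseteq F_B$. The path $Q_B$ avoids $F'\cup B$ and must meet $F'\cup T$.

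(ii) *At most $L$ nodes of $Q_B$ lie within distance $2\ell$ of a given node in $G-F-B$.* Any two such nodes are within distance $4\ell$ in $G-F_B-B$, where $Q_B$ is a shortest path.

Using (i), list each $T\in\mathcal F_j(F)$ as $h_1,\dots,h_j$, where $h_i$ is the first node of $T$ on $Q_{\{h_1,\dots,h_{i-1}\}}$. Call $h_j$ the *label* of $T$ with respect to $F$.

By condition 2, $h_i$ is within distance $2\ell$ of $h_j$ in $G-F-\{h_1,\dots,h_{i-1}\}$. Given the label and $h_1,\dots,h_{i-1}$, property (ii) leaves at most $L$ choices for $h_i$. Hence
$$\text{each node labels at most }L^{j-1}\text{ members of }\mathcal F_j(F). \tag{6}$$

**Step 2: proof of (b).** Put $r_v=q_v/(1-q_v)$. Then $\|r\|^2\le4t$, and $\mathbb P(F\cup T)=\mathbb P(F)\prod_{h\in T}r_h$ whenever $F\cap T=\emptyset$.

If $\{v,w\}\in\mathcal F_2(F)$, then $v$ lies on $Q_{\{w\}}$ and is within distance $2\ell$ of a neighbor of $w$ in $G-F-w$. By (ii), the pairs in $\mathcal F_2(F)$ with both degrees at most $\Delta$ form a graph of maximum degree at most $\Delta L$. The sum of $r_vr_w$ over its edges is at most $\Delta L\|r\|^2/2$. Multiplying by $\mathbb P(F)$ and summing over $F$ proves (b).

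**Step 3: proof of (a).** Let $\mathcal E$ be the family of sets $D$ in the event. For each $D\in\mathcal E$, choose an $\ell$-critical $d$-set $T_d(D)$. For $j=d,\dots,1$, let $u_j(D)$ be the label of $T_j(D)$ with respect to $D\setminus T_j(D)$, and put $T_{j-1}(D)=T_j(D)\setminus\{u_j(D)\}$. Define
$$X_j=\sum_{D\in\mathcal E}\mathbb P\bigl(D\setminus T_j(D)\bigr),\qquad p_j(u)=\sum_{D\in\mathcal E:\ u_j(D)=u}\mathbb P\bigl(D\setminus T_j(D)\bigr).$$
The probability to be bounded is $X_0$.

The pair $(D\setminus T_j(D),\,T_j(D))$ determines $D$, so (6) gives $p_j(u)\le L^{j-1}$. We also have $X_j=\sum_up_j(u)$. By the Cauchy–Schwarz inequality,
$$X_{j-1}=\sum_ur_u\,p_j(u)\le2\sqrt t\,\|p_j\|\le\bigl(4tL^{j-1}X_j\bigr)^{1/2}. \tag{7}$$
Set $Y_j=X_j/(4tL^{j+1})$. Then (7) reads $Y_{j-1}\le\sqrt{Y_j}$, while $X_d\le nL^{d-1}$ gives $Y_d\le n/(4tL^2)$. Consequently,
$$X_0\le4Lt\,(n/t)^{2^{-d}},\qquad X_1\le(4tL^2)^{1-2^{1-d}}\,n^{2^{1-d}}.$$

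The first inequality is one of the two required bounds. For the other, note that $\|p_1\|\le\min\{X_1^{1/2},X_1\}\le X_1^\beta$ for every $\beta\in[1/2,1]$. Taking $\beta=1/(2-2^{2-d})$ in (7) gives
$$X_0\le2\sqrt t\,X_1^\beta\le4Lt\,n^{1/(2^d-2)}. \qquad ∎$$

### A.2 Most nodes have short detours

Put
$$\Delta=10^5k^5,\qquad \ell_0=100k^2,\qquad \ell_1=\lceil11\Delta^2\ln n\rceil.$$
In Lemmas 4 and 5, $G$ is $k$-connected, has $n\ge\Delta$ nodes and has at most $kn$ edges.

Designate as *hubs* all nodes of degree greater than $\Delta$, together with a fixed set of $k$ nodes containing $x$ and $y$. The number of hubs is between $k$ and $3kn/\Delta$.

Let $v$ be a non-hub with distinct neighbors $a,b$. The triple $(a,v,b)$ has *$(f,\ell)$-detours* if, for every set $H$ of at most $f$ hubs other than $a,b$, the distance from $a$ to $b$ in $G-H-v$ is at most $\ell$. A non-hub $v$ is *good* if every triple centered at $v$ has $(k-2,\ell_1)$-detours or $(k-3,\ell_0)$-detours.

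**Lemma 4.** At least $n/2$ nodes are good.

*Proof.* Call a non-hub *bad* if it is not good. For each bad $v$, fix a triple $(a,v,b)$ with neither kind of detour. Fix also a set $H_v$ of at most $k-2$ hubs, other than $a,b$, such that
$$\operatorname{dist}_{G-H_v-v}(a,b)>\ell_1.$$
The graph $G-H_v-v$ is connected and contains a hub. In this graph, fix shortest paths $P_a$ and $P_b$ from $a$ and $b$ to the set of hubs. They may have length zero, and the last node of each is its only hub.

**Step 1: one deleted set serves many bad nodes.** Put each hub in a set $H$ independently with probability $1-1/k$. Call a bad node $v$ *selected* if $H$ contains $H_v$ and avoids $P_a$ and $P_b$. This has probability at least
$$(1-1/k)^{k-2}k^{-2}\ge\frac1{3k^2}.$$
Fix an $H$ for which at least this fraction of the bad nodes is selected.

**Step 2: clusters.** In $G-H$, grow a ball around any node until the number of edges leaving it is at most $1/\Delta$ times the number inside it. Remove the ball and repeat in the remaining graph. After the first step, every growth step multiplies the number of inner edges by more than $1+1/\Delta$. We thus obtain a partition into induced subgraphs, called *clusters*, of radius at most $\rho=5\Delta\ln n$. At most $kn/\Delta$ edges join different clusters.

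*Mark* the hubs of $G-H$ and the endpoints of these edges. The number $\mu$ of marks is at most $5kn/\Delta$. A path in $G-H$ stays in its initial cluster up to and including its first mark.

Let $v$ be selected and unmarked, with cluster $C$. Then $a,b\in C$, and the paths $P_a,P_b$ join each of them to a mark within $C-v$.

The nodes $a$ and $b$ lie in different components of $C-v$. Indeed, deleting $v$ from a breadth-first tree rooted at the center of $C$ leaves at most $\Delta$ subtrees, each of diameter at most $2\rho$. Every component of $C-v$ therefore has diameter less than $\Delta(2\rho+1)\le\ell_1$, whereas $C-v$ is a subgraph of $G-H_v-v$. Thus $v$ separates two marks within $C$.

**Step 3: threads.** In each cluster $C$ containing a mark, fix a minimal subtree $\tau$ containing all its marks. By Step 2, $\tau$ contains every selected node of $C$.

Call a node of $\tau$ *special* if it is marked or has degree at least three in $\tau$. All leaves are marked, so there are at most $2\mu$ special nodes over all clusters. The other nodes of these trees form at most $2\mu$ paths, called *threads*.

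Let $v_1,\dots,v_N$ be the selected nodes on one thread, in order. Since $v_i$ has degree two in $\tau$ and separates two marks,
$$\text{the two components of }\tau-v_i\text{ lie in different components of }C-v_i. \tag{8}$$
Call $v_i$ *deep* if $\ell_0<i\le N-\ell_0$. By (8), a deep node has distance greater than $\ell_0$ in $C$ from every mark. At most $2\mu+4\ell_0\mu\le5\ell_0\mu$ selected nodes are not deep.

For deep $v_i$, let $Z(v_i)$ be its component in $C-\{v_{i-2},v_{i+2}\}$. By (8), this set meets $\tau$ exactly in the part of the thread strictly between $v_{i-2}$ and $v_{i+2}$. In particular, it contains no mark.

Suppose that $v,v'$ are deep nodes of the same cluster, either on different threads or with indices differing by at least four. Then $Z(v')$ avoids the two nodes deleted to define $Z(v)$, and $v'\notin Z(v)$. Since $Z(v')$ is connected, the two sets are disjoint. Every node therefore belongs to at most four of these sets. It follows that at most $4n/\ell_0$ deep nodes satisfy $|Z(v)|>\ell_0$.

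**Step 4: there are no other deep nodes.** Suppose that $v=v_i$ is deep and $|Z(v)|\le\ell_0$. By (8) applied to $v_{i\pm1}$, the node $v$ is not adjacent to $v_{i\pm2}$. Hence $a$ and $b$ lie in components $A$ and $B$ of $Z(v)-v$. These are distinct by Step 2.

As $A$ has no marks, its outside neighbors in $G$ lie in $H\cup\{v,v_{i-2},v_{i+2}\}$. By (8), one of $v_{i-2},v_{i+2}$ is not such a neighbor, so the neighborhood of $A$ separates $A$ from that node. By $k$-connectivity, $A$ is adjacent to at least $k-2$ hubs.

If one of these hubs were outside $H_v$, then $P_a$ would have length at most $|A|<\ell_0$. Following $P_a$, we would find a mark within distance $\ell_0$ of $v$ in $C$, which is impossible. Thus $|H_v|=k-2$, and every hub of $H_v$ is adjacent to $A$. The same argument applies to $B$.

For each of the $k-2$ hubs $h\in H_v$, we now have an $a$–$b$ path through $A$, $h$ and $B$. It has length at most $\ell_0$, avoids $v$, and contains no other hub. So $(a,v,b)$ has $(k-3,\ell_0)$-detours, contrary to its choice.

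**Step 5: counting.** The number of bad nodes is at most
$$3k^2\Bigl(5\ell_0\cdot\frac{5kn}\Delta+\frac{4n}{\ell_0}\Bigr)=0.195\,n.$$
There are fewer than $n/4$ hubs, so at least $n/2$ nodes are good. ∎

### A.3 Removing half of the nodes

**Lemma 5.** Let $U$ be a set of good nodes, and let $\|q\|^2\le t$ with $0<t\le1$. Then
$$\mathbb P\bigl(D\text{ separates and }D\setminus U\text{ does not}\bigr)=O(k^{25}2^k)\,\Psi_k(n,t),$$
with an absolute implied constant.

*Proof.* Set $q_w=0$ whenever $q_w>1/(2k\ell_1)$. The affected entries sum to at most $2k\ell_1t$, so this changes the probability by at most that amount. Choose the order of Section A.1 so that $U$ comes last.

Let $D$ belong to the event. The last node $v$ of $D^\circ$ then lies in $U$. Choose an $x$–$y$ path $Q$ whose only node in $D^\circ$ is $v$, and let $a,b$ be the neighbors of $v$ on $Q$. Put $(f,\ell)=(k-2,\ell_1)$ if $(a,v,b)$ has such detours, and $(f,\ell)=(k-3,\ell_0)$ otherwise. For each admissible set $H$, use an $a$–$b$ detour $P(H)$ fixed in advance, depending only on the triple and on $H$.

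**Step 1: a local modification creates a critical set.** Start with $S=D^\circ$. In round $i=1,2,\dots$, walk from $a$ along
$$P_i=P(\{h_1,\dots,h_{i-1}\}).$$
On meeting a node $w\in S$, check whether $S\setminus\{w\}$ still separates. If so, delete $w$ from $S$ and continue. Otherwise set $h_i=w$ and end the round. Stop the procedure when $h_i$ is a non-hub or $i=f+1$.

Every round finds a node $h_i$. Otherwise $P_i$ and $Q-v$ would together connect $x$ to $y$ while avoiding the separating set $S$.

Let $W$ be the set of nodes strictly preceding $h_i$ on $P_i$, over all rounds, and put $D'=D\setminus W$. Then $a\in W$, $v\notin W$ and $|W|\le k\ell_1$. No $h_i$ lies in $W$, because later paths avoid it and nodes passed earlier are no longer in $S$.

The final set $S=D^\circ\setminus W$ is an initial segment of $D'$ ending at $v$. It separates, while $S\setminus\{v\}$ does not. Hence $(D')^\circ=S$. Since $S$ only shrinks, $S\setminus\{h_i\}$ does not separate for any $i$. Finally, $a$ is adjacent to $v$ and is joined to each $h_i$ through $W$ in at most $\ell$ steps.

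The set consisting of $v$ and all the $h_i$ is therefore $\ell$-critical in $D'$. By the stopping rule, $D'$ has at least one of the following:

- an $\ell_1$-critical pair of non-hubs;
- an $\ell_0$-critical set of size $k-1$;
- an $\ell_1$-critical set of size $k$.

**Step 2: the modification loses a bounded factor.** The set $D'$ determines $v$. Given one of the at most $\Delta^2$ choices of $(a,b)$, it also determines $W$, because $h_i$ is the first node of $D'$ on $P_i$. Every corresponding preimage satisfies $D'\subseteq D\subseteq D'\cup W$. These preimages have total probability at most
$$\mathbb P(D')\prod_{w\in W}(1-q_w)^{-1}\le2\,\mathbb P(D').$$
By Lemma 3, and since $4\ell+1\le5\ell$, the probability in the statement is at most
$$2k\ell_1t+2\Delta^2\bigl(10\Delta\ell_1t+20\ell_0\Psi_k(n,t)+20\ell_1\Psi_{k+1}(n,t)\bigr). \tag{9}$$

**Step 3: the logarithm is absorbed.** Write $\Psi_k(n,t)=t\omega$, where
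$$\omega=\min\{n^{\sigma_k},(n/t)^{\gamma_k}\}\ge n^{\gamma_k}.$$
Since $\sigma_{k+1}\le\sigma_k/2$ and $\gamma_{k+1}=\gamma_k/2$, we have $\Psi_{k+1}(n,t)\le t\sqrt\omega$. Also,
$$\ln n\le\frac2{\gamma_k}\,n^{\gamma_k/2}\le2^k\sqrt\omega.$$
Every term of (9) is thus $O(\Delta^52^k\,t\omega)$, as claimed. ∎

*Proof of Theorem 1.* Put $t=\|q\|^2$. The case $t=0$ is trivial. So is the case $t>1$, since then $\Psi_k(n,t)\ge1$.

Suppose that $n\ge\Delta$. Every $k$-connected graph on $n$ nodes has a $k$-connected spanning subgraph with at most $kn$ edges [10]. Replace $G$ by such a subgraph, which can only increase $\pi_{xy}$. By Lemma 4, choose a set $U$ of $\lceil n/2\rceil$ good nodes. It contains neither $x$ nor $y$.

Define $G'$ on the nodes outside $U$ by joining two of them whenever $G$ has a path between them with all interior nodes in $U$. After any set of nodes of $G'$ is deleted, the remaining nodes of $G'$ have the same connections in $G'$ as in $G$. Since $\lfloor n/2\rfloor>k$, the graph $G'$ is $k$-connected. Moreover, $D\setminus U$ separates in $G'$ exactly when it separates in $G$. Lemma 5 gives
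$$\pi^G_{xy}\le\pi^{G'}_{xy}+O(k^{25}2^k)\,\Psi_k(n,t).$$

The restriction of $q$ to $G'$ still has squared norm at most $t$, so we may repeat this step until fewer than $\Delta$ nodes remain. In the final graph, separation requires at least two immune nodes. Its probability is therefore at most $(\sum_vq_v)^2\le\Delta t$, where the sum is over the remaining nodes.

After $i$ steps there are at most $n/2^i$ nodes, and
$$\Psi_k(n/2^i,t)\le2^{-i\gamma_k}\,\Psi_k(n,t),\qquad \sum_{i\ge0}2^{-i\gamma_k}\le\frac2{\gamma_k}=2^k.$$
Summing over the steps gives $\pi_{xy}(q)=O(k^{25}4^k)\,\Psi_k(n,t)$. ∎

## References

1. Acemoglu, D., Malekian, A., Ozdaglar, A.: Network security and contagion. Journal of Economic Theory 166, 536–585 (2016)
2. Aspnes, J., Chang, K., Yampolskiy, A.: Inoculation strategies for victims of viruses and the sum-of-squares partition problem. Journal of Computer and System Sciences 72(6), 1077–1093 (2006)
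3. Awerbuch, B.: Complexity of network synchronization. Journal of the ACM 32(4), 804–823 (1985)
4. Botteghi, E., Centonze, M., Pastorello, D., Tantari, D.: Contagion effects of heterogeneous cyber risk on network security and systemic stability. arXiv:2601.16805 (2026)
5. Censor-Hillel, K., Ghaffari, M., Giakkoupis, G., Haeupler, B., Kuhn, F.: Tight bounds on vertex connectivity under sampling. ACM Transactions on Algorithms 13(2), Article 19 (2017)
6. Christoph, M., Hunter, Z., Sudakov, B.: Thinning and sprinkling: from robust sampling to almost Hamiltonicity. arXiv:2609.30165 (2026)
7. Dinitz, M., Krauthgamer, R.: Fault-tolerant spanners: better and simpler. In: Proceedings of PODC, 169–178 (2011)
8. Grimmett, G.: Percolation, 2nd edn. Springer (1999)
9. Karger, D.R.: Random sampling in cut, flow, and network design problems. Mathematics of Operations Research 24(2), 383–413 (1999)
10. Nagamochi, H., Ibaraki, T.: A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. Algorithmica 7, 583–596 (1992)
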